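# Polynomial-Size Horn Programs Cannot Approximate the Failure Radius of Evidence Certificates within m/polylog m

Claude

*Autonomous unpublished manuscript*

## Abstract

An evidence certificate is $k$-robust if its conclusion survives the withdrawal of any $k$ of $m$ source domains. We ask whether a small Horn program can confirm robustness when it only has to recognize certificates with $K$ domain-disjoint proofs, where $K$ may be far larger than $k$. For $4\le k<K\le m$ and $m/K\ge(k\log_2 m)^{400}$, the worst-case size of such a program is $(m/K)^{\Theta(k)}$, up to a polynomial factor. The lower bound is unconditional, allows recursion, and holds for reachability with independent edge failures, where robustness is a flow condition. In particular, no polynomial-size Horn program or monotone circuit separates maximum flow at most $\lceil\log_2 m\rceil$ from maximum flow at least $m/\mathrm{polylog}\,m$ on all $m$-edge unit-capacity networks. For fixed $k\ge16$, we also determine the exponent as $k\pm O(\sqrt k)$ on two families, one measured by proof length and one with shared sources.

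## 1 Introduction

Yang (2026) studies the selection of evidence that keeps a Horn conclusion derivable after any $k$ source domains are withdrawn. Robustness can itself be expressed by Horn rules, with one copy of the program for each of about $m^k$ failure scenarios. Yang avoids this expansion by using a compact non-Horn encoding and a satisfiability oracle. A compact Horn encoding would be better still. Forward chaining would verify certificates, and robust synthesis would become ordinary Horn abduction.

Exact verification is coNP-complete, so it is natural to ask for less. Yang shows that $k+1$ proofs with disjoint sources are sufficient for robustness, and that reachability with independent edge failures reduces to flow. We restrict attention to this tractable class and weaken the requirement further. A program must never accept a fragile certificate, but it may reject any certificate with fewer than $K$ disjoint proofs, for some $K\gg k$.

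**Example 1 (Redundant routes).** A network has $m$ edges, each reported by its own source. An auditor requires a route from $s$ to $t$ that survives $k=\lceil\log_2m\rceil$ withdrawals. Augmenting paths check this in time $O(km)$. Suppose the auditor must instead publish a set of positive rules, and agrees to accept only applicants whose evidence is very strong. We exhibit networks on which no sound rule set of polynomial size accepts all certificates with $m/\mathrm{polylog}\,m$ disjoint routes.

The closest earlier results concern monotone circuits. Razborov (1985) introduced the approximation method and proved a superpolynomial bound for perfect matching. Cavalar et al. (2025) raised it to $2^{n^{1/3-o(1)}}$ on $n$ vertices. These bounds transfer to exact maximum flow, but their typical rejecting inputs have almost perfect matchings, so they give no large gap. Alon and Boppana (1987) proved that even rough approximation of the clique number is hard for monotone circuits. Tardos (1988) carried clique bounds over to a polynomial-time function defined by semidefinite programming. We obtain a nearly maximal gap for flow.

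Our rejecting certificates consist of $k$ funnels, each of which narrows to a single edge at a random position. We approximate each atom by small sets of complete paths. An entropy argument shows that almost every position of the narrow edge suits a given approximation step. Since any of the $k$ funnels can be used, the step fails only when many positions are unsuitable at once.

Our contributions are: (1) a test of size $(m/K)^{2k}$ times a polynomial, for every instance with $K\ge2k$; (2) a lower bound $(m/K)^{k/200}$ for independent-edge reachability, when $4\le k<K\le m$ and $m/K\ge(k\log_2m)^{400}$; (3) the resulting inapproximability of the failure radius, with a consequence for unit propagation; and (4) the exponent $k\pm O(\sqrt k)$ on two families, for fixed $k\ge16$. Constants are not optimized.

## 2 Preliminaries

### 2.1 Certificates and packings

We use Yang's model without costs. An instance has a ground definite Horn program $P$, trusted facts, a target $q$, a set of $N$ records, and a set of $m$ domains. A record $e$ asserts an atom $\alpha(e)$ and depends on a set $\gamma(e)$ of domains, possibly empty. Let $L$ count the atoms, records, domains, dependency entries, and atom occurrences in rules.

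A *support* is a record set that, together with the trusted facts, derives $q$. Its *footprint* is the union of its dependencies. A set $F$ of domains *defeats* a certificate $C$ if $\{e\in C:\gamma(e)\cap F=\varnothing\}$ is not a support. The *failure radius* of $C$ is the least size of a defeating set, and $C$ is *$k$-robust* if its radius exceeds $k$.

**Definition 1 (Packing).** A certificate is *$K$-packed* if it contains $K$ supports with pairwise disjoint nonempty footprints.

In a *reachability instance*, the records are the edges of a directed graph, and the supports are the sets containing an $s$–$t$ path. The instance is *independent* if each edge has its own domain. Then $N=m$ and $L=O(m)$. The failure radius equals the maximum unit-capacity flow, and $K$-packed means flow at least $K$.

### 2.2 Relation to circuit bounds and fault sampling

Our upper bound adapts the random fault sampling of Weimann and Yuster (2013). Karthik and Parter (2021) and Bilò et al. (2026) bound from below the number of subgraphs in the associated replacement path coverings. Those bounds concern that particular construction, whereas ours concern arbitrary Horn programs.

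The lower bound follows Razborov's method, with plucking in the style of robust sunflowers (Rossman 2014; Alweiss et al. 2021). Lemma 5 is the density-restoring argument of Göös et al. (2016). Lemma 3 uses superadditivity of relative entropy, as in Raz (1998). The passage from unit propagation to monotone computation is due to Bessiere et al. (2009).

## 3 Horn Tests for Robustness

**Definition 2 (Horn test).** Let $Q$ be a ground definite Horn program with a selection atom $x_e$ for each record and a separate goal atom $\mathit{ok}$. It *accepts* $C$ if it derives $\mathit{ok}$ from $\{x_e:e\in C\}$. For $K>k$, it is a *$(k,K)$-test* if it accepts every $K$-packed certificate and accepts only $k$-robust ones. Its size $|Q|$ is the number of atom occurrences in its rules.

A test may be recursive, may use auxiliary atoms, and may depend arbitrarily on the instance. A monotone circuit with $w$ wires can be written as a Horn program of size $O(w)$, so our lower bounds apply to such circuits. Scenario expansion gives a test of size $O(m^kL)$ for all $K>k\ge1$. A surplus of proofs permits a smaller one.

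**Theorem 1 (Sampling test).** Let $2\le2k\le K\le m$. Suppose $u\ge1$ and every $K$-packed certificate has a packing with average footprint size at most $u$; the value $u=m/K$ always qualifies. Then there is a $(k,K)$-test of size
$$O\big(u^{kK/(K-k)}\,NL\big).$$
The exponent is at most $2k$, and at most $k+1$ when $K\ge k^2+k$.

*Proof.* Withdraw each domain independently with probability $p=(4u^K)^{-1/(K-k)}$. A certificate that is not $k$-robust is defeated with probability at least $p^k$. A $K$-packed certificate is defeated only if all $K$ disjoint footprints are hit. By the inequality of arithmetic and geometric means, this has probability at most $(pu)^K=p^k/4$.

Draw $H=\lceil12(N+1)p^{-k}\rceil$ independent withdrawals, and put $\tau=\lfloor Hp^k/2\rfloor=O(N)$. By Chernoff bounds, a given nonrobust certificate is defeated more than $\tau$ times, and a given packed certificate at most $\tau$ times, except with probability $e^{-(N+1)}$. There are $2^N$ certificates, so some sample works for all of them.

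For the $i$th withdrawal, make a copy of $P$ and the trusted facts, with target $q_i$. Add to it the rules $\alpha(e)\leftarrow x_e$ for the surviving records. Count failures with the facts $y_{0,j}$ for $0\le j\le\tau$ and the rules
$$y_{i,j}\leftarrow y_{i-1,j},\,q_i,\qquad y_{i,j}\leftarrow y_{i-1,j-1}\ \ (j\ge1),\qquad \mathit{ok}\leftarrow y_{H,\tau}.$$
The size is $O(HL)$, and $p^{-k}\le4u^{kK/(K-k)}$. $\square$

## 4 A Hard Reachability Family

### 4.1 The graph and its funnels

Fix integers $k\ge4$, $1\le w\le k/4$, $M\ge1$ and $\ell\ge2$. Define $\beta$, and assume that $\ell$ is large, as follows:
$$\beta=16M\ell^{k/w},\qquad \ell\ge32k^3\ln\beta.\tag{1}$$
Let $d=\ell^{12}$, and let $\lambda$ be the least integer with $d^\lambda\ge\ell^6\beta$. Put $W=d^\lambda$ and $n=5\lambda\ell$. Then $\lambda\le\frac32+\frac18\ln\beta\le\ln\beta$, so
$$\ell\ge2048,\qquad kn\le\ell^2,\qquad \ell^6\beta\le W<\ell^{18}\beta.\tag{2}$$

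The graph $G$ is a layered de Bruijn graph with $h=n-\lambda+1$ layers. Each layer has one *node* for every string in $[d]^\lambda$. A node $v$ consists of two vertices joined by an edge $v^-\to v^+$, its *link*. There is an edge $v^+\to v'^-$ whenever $v'$ lies in the next layer and its string is obtained from that of $v$ by dropping the first letter and appending a letter. The vertex $s$ has an edge into each node of the first layer, and each node of the last layer has an edge to $t$.

The $s$–$t$ paths correspond to the *words* $\pi\in\Omega=[d]^n$. The node of $\pi$ in layer $i$ is given by its letters in positions $i,\dots,i+\lambda-1$. Two words are *disjoint* if they share no node, and then their paths share no edge. Every path has $2h+1$ edges, and
$$|E(G)|\le2ndW\le8M\ell^{32+k/w}.\tag{3}$$

Divide the positions into $\ell$ consecutive *blocks* of length $5\lambda$. The middle $\lambda$ positions of each block define a layer. The $\ell W$ nodes in these layers are called *pins*. For a pin $v$, let $\Omega_v$ be the set of words through $v$. The *pinned block* of a word in $\Omega_v$ is its substring in the block of $v$.

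Give every node an *owner* in $[k]$, and choose pins $v_1,\dots,v_k$. The *funnel* $Y_j$ is the set of words through $v_j$ whose other nodes all have owner $j$. Let $Y=\bigcup_jY_j$, and let $C_Y$ be the union of the paths in $Y$.

**Lemma 1 (Funnels are fragile).** Deleting the links of $v_1,\dots,v_k$ from $C_Y$ leaves no $s$–$t$ path.

*Proof.* Suppose a path avoids these nodes. An edge between two of its consecutive nodes lies on a word of some funnel, so the two nodes have the same owner. Hence all its nodes have one owner $j$. Its link in the layer of $v_j$ must then lie on a word of $Y_j$. Every such word uses $v_j$ in that layer, a contradiction. $\square$

Fix a pin, and let $Z$ be a set of layers not containing the pin's layer. Let $\delta(Z)$ count the positions covered by the layers of $Z$ but not by the pin's layer. Call $Z$ *far* if it contains a layer at distance more than $2\lambda$ from the pin. If $Z$ is not far, all its positions lie in the pin's block.

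**Lemma 2 (Fixed letters).** We have $\delta(Z)\ge|Z|$. If $Z$ is far, then $\delta(Z)\ge\lambda+(|Z|-1)/2$.

*Proof.* Move outward from the pin on each side. A layer of $Z$ at distance $g$ from the previous one adds $\min(g,\lambda)\ge1$ positions. This gives the first bound. If some $g\ge\lambda$, then $\delta(Z)\ge\lambda+|Z|-1$. If there is no such $g$ and $Z$ is far, then $\delta(Z)\ge\max(2\lambda,|Z|)\ge\lambda+|Z|/2$. $\square$

### 4.2 Choosing pins

All averages below are with respect to uniform distributions. A *density* on $\Omega^r$ is a nonnegative function $g$ with average 1. For $S\subseteq[r]$, let $g_S$ be its average over the coordinates outside $S$.

**Definition 3 (Flat densities and good pins).** A density $g$ is *flat* if $g_S\le\beta^{|S|}$ everywhere, for every $S$. A tuple of pins $(v_1,\dots,v_r)$ is *good for $g$* if there is a function $f\ge0$ on $\Omega_{v_1}\times\dots\times\Omega_{v_r}$ such that:

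1. $f$ vanishes wherever $g$ does, and its average is at least $1/2$.
2. For every $S\subseteq[r]$, the conditional average of $f$, given the words indexed by $S$ and the pinned blocks of the other words, is at most $\beta^{|S|}$.

**Lemma 3 (Most pins are usable).** Let $g$ be flat on $\Omega^r$ with $1\le r\le2w$, and put $\eta=2k^3\ln\beta/\ell$. Among $r+y-1$ independent uniform pins, some $r$ form a good tuple for $g$, except with probability at most $\binom{r+y-1}{y}\eta^y$.

*Proof.* We examine the pins in order, accepting or rejecting each. After $j-1$ acceptances, we hold a function $f\ge0$ on
$$\Omega_{v_1}\times\dots\times\Omega_{v_{j-1}}\times\Omega^{r-j+1}.$$
It vanishes wherever $g$ does, and its average lies between $1-(j-1)/(2r)$ and $1$. It satisfies condition 2, where only the first $j-1$ words have pinned blocks. Initially $f=g$. Taking $S=[r]$ shows that always $f\le\beta^r$.

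Write the arguments of $f$ as $(\pi,z)$, where $\pi$ is the $j$th word. For a block $b$ and a string $\omega\in[d]^{5\lambda}$, put
$$\varphi(z)=\mathbb E_\pi f(\pi,z),\qquad \varphi_{b,\omega}(z)=\mathbb E_\pi[f(\pi,z)\mid \pi\text{ has }\omega\text{ in block }b].$$
Suppose the next pin $v$ lies in block $b$. For $\pi\in\Omega_v$ with pinned block $\omega$, define
$$f'(\pi,z)=f(\pi,z)\min\{1,\varphi(z)/\varphi_{b,\omega}(z)\},$$
with value 0 when $\varphi_{b,\omega}(z)=0$.

For sets $S$ containing $j$, condition 2 persists because $f'\le f$. For the other sets, it persists because the average of $f'$ given $\omega$ and $z$ is $\min\{\varphi(z),\varphi_{b,\omega}(z)\}\le\varphi(z)$. The overall average decreases by
$$\Delta(v)=\mathbb E_{\omega,z}\big(\varphi(z)-\varphi_{b,\omega}(z)\big)_+,$$
where $\omega$ ranges over the strings consistent with $v$. We accept $v$, and replace $f$ by $f'$, if $\Delta(v)\le1/(2r)$.

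It remains to bound the probability of rejection. Fix $z$ with $\varphi(z)>0$. The density $f(\cdot,z)/\varphi(z)$ has relative entropy at most $\ln(\beta^r/\varphi(z))$ with respect to the uniform distribution. The relative entropies of its $\ell$ block marginals sum to at most this amount. Since $x\ln x-x+1\ge\frac12(1-x)_+^2$ for $x\ge0$, we obtain
$$\mathbb E_{b,\omega}\Big(1-\frac{\varphi_{b,\omega}(z)}{\varphi(z)}\Big)_+^2\le\frac2\ell\ln\frac{\beta^r}{\varphi(z)}.$$
A uniform pin followed by a uniform consistent $\omega$ gives a uniform pair $(b,\omega)$. By Cauchy–Schwarz and $\mathbb E\varphi\le1$,
$$\mathbb E_v\Delta(v)^2\le\frac2\ell\,\mathbb E_z\Big[\varphi(z)\ln\frac{\beta^r}{\varphi(z)}\Big]\le\frac2\ell(r\ln\beta+1).$$
By Markov's inequality, a pin is rejected with probability at most $8r^2(r\ln\beta+1)/\ell\le\eta$, whatever the history. Fewer than $r$ acceptances require at least $y$ rejections. A union bound over their positions completes the proof. $\square$

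### 4.3 Choosing owners

We use the following consequence of negative association (Joag-Dev and Proschan 1983). Consider the indicators of the outcomes of independent finite-valued random variables. If several events are decreasing functions of pairwise disjoint sets of these indicators, then the probability of their intersection is at most the product of their probabilities.

**Lemma 4 (Funnels meet flat families).** Let $1\le r\le2w$. Let $g$ be a flat density supported on $r$-tuples of pairwise disjoint words, and let $(v_1,\dots,v_r)$ be good for $g$. Fix distinct $j_1,\dots,j_r\in[k]$, and choose all owners independently and uniformly. Except with probability $2^{-\ell^3}$, the support of $g$ contains a tuple in which each $\pi_i$ passes through $v_i$ and has owner $j_i$ at all its other nodes.

*Proof.* Give each node an independent uniform label in $[k]\times[\ell^3]$, whose first component is its owner. Put $\kappa=k\ell^3$. By (2),
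$$12r\kappa n\le6k\ell^5\le\ell^6=\sqrt d.\tag{4}$$

Fix a *round* $\rho\in[\ell^3]$. Call a tuple *present* if, for each $i$, all nodes of $\pi_i$ other than $v_i$ have label $(j_i,\rho)$. Let $f$ be as in Definition 3, with average $\mu\ge1/2$, and put
$$X=\kappa^{r(h-1)}\,\mathbb E_{\boldsymbol\pi}\big[f(\boldsymbol\pi)\,\mathbf 1\{\boldsymbol\pi\text{ is present}\}\big].$$
The words in a tuple of the support are disjoint, so $\mathbb EX=\mu$.

For two such tuples $\boldsymbol\pi,\boldsymbol\pi'$, let $o$ count the pairs consisting of an index $i$ and a layer, other than that of $v_i$, in which $\pi_i$ and $\pi_i'$ have the same node. Both tuples are present with probability either $0$ or $\kappa^{-2r(h-1)+o}$. Also $\kappa^o\le\sum_Z\kappa^{|Z|}$, where $Z$ ranges over the subsets of these pairs.

Fix $\boldsymbol\pi'$, and write a set of pairs as $Z=(Z_1,\dots,Z_r)$. Let $S$ index the sets $Z_i$ that are far. Agreement with $\boldsymbol\pi'$ on $Z$ depends only on the words indexed by $S$ and the pinned blocks of the others. Hence
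$$\mathbb E_{\boldsymbol\pi}\big[f(\boldsymbol\pi)\,\mathbf 1\{\text{agreement on }Z\}\big]\le\beta^{|S|}\prod_i d^{-\delta(Z_i)}.$$
For empty $Z$, the left side equals $\mu$. There are at most $n^j$ sets of $j$ layers, so Lemma 2 gives $\mathbb EX^2\le\mu\big(\mu+(1+\xi)^r-1\big)$, where
$$\xi=\sum_{j\ge1}\Big(\frac{n\kappa}{d}\Big)^j+\frac\beta W\sum_{j\ge1}(n\kappa)^jd^{-(j-1)/2}\le\frac{2n\kappa}{d}+\frac{2n\kappa\beta}{W}\le\frac1{3r}.$$
The last two inequalities use (2) and (4). Since $e^{1/3}-1<1/2\le\mu$, we have $\mathbb EX^2\le2\mu^2$. Therefore $\Pr[X>0]\ge1/2$.

The event $X=0$ is a decreasing function of the indicators of labels with second component $\rho$. By negative association, all $\ell^3$ rounds fail with probability at most $2^{-\ell^3}$. $\square$

### 4.4 Approximating a recursive program

Let $Q$ be a Horn program with selection atoms for the edges of $G$. Split long rules so that every body has at most two atoms. The resulting program has $A\le2|Q|$ atoms occurring in rules.

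A *term* is a set of at most $2w$ pairwise disjoint words. We construct a family $\mathcal F_a$ of terms for each atom $a$. Starting from empty families, perform the following steps, one at a time in a fixed order, until none adds a new term.

- **Input.** If $a=x_e$ and the path of $\pi$ contains $e$, add $\{\pi\}$ to $\mathcal F_a$.
- **Rule.** For a rule with head $a$, choose a term of at most $w$ words from the family of each body atom. If their union is a term, add it to $\mathcal F_a$. An empty body contributes $\varnothing$.
- **Pluck.** Let $T$ be a term, let $1\le r\le2w-|T|$, and let $g$ be flat on $\Omega^r$. Suppose that, for every tuple in the support of $g$, the set $T\cup\{\pi_1,\dots,\pi_r\}$ has $|T|+r$ words and belongs to $\mathcal F_a$. Add $T$ to $\mathcal F_a$, and record $(r,g)$ as its *witness*.

The process terminates because there are finitely many terms.

**Lemma 5 (Minimal terms are rare).** For $1\le r\le2w$, at most a fraction $\beta^{-r}$ of the tuples in $\Omega^r$ list an inclusion-minimal member of $\mathcal F_a$ with $r$ words.

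*Proof.* Otherwise, the uniform density $g$ on these tuples satisfies $g<\beta^r$. Choose $S\subseteq[r]$ and values $\boldsymbol\pi_S$ maximizing $g_S(\boldsymbol\pi_S)/\beta^{|S|}$. The empty set gives 1 and the full set gives less than 1, so $S\ne[r]$. By maximality, the conditional density $g(\boldsymbol\pi_S,\cdot)/g_S(\boldsymbol\pi_S)$ is flat. Plucking therefore puts $\{\pi_i:i\in S\}$ in $\mathcal F_a$. This is a proper subset of a minimal member, a contradiction. $\square$

Call a random list $\Pi$ of $M$ words *balanced* if any $r\le2w$ of its entries take each value in $\Omega^r$ with probability at most $2|\Omega|^{-r}$.

**Theorem 2 (Funnel bound).** Assume (1), and suppose that:

- (i) $Q$ rejects every edge set in which deleting the links of at most $k$ pins leaves no $s$–$t$ path.
- (ii) For some balanced list $\Pi$, with probability at least $3/4$, $Q$ accepts the union of the paths of some pairwise disjoint words of $\Pi$.

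Then
$$|Q|\ge\frac12\Big(\frac{\ell}{32k^3\ln\beta}\Big)^{k-2w+1}.$$

*Proof.* Put $y=k-2w+1$, and suppose the bound fails. Then $A<(16\eta)^{-y}\le\ell^k$.

*Step 1: the empty term belongs to $\mathcal F_{\mathit{ok}}$.* Let $\theta=M/\beta=1/(16\ell^{k/w})$. By Lemma 5, the list $\Pi$ contains a minimal member of $\mathcal F_a$ with $r\ge1$ words with probability at most $2\theta^r$. So it contains a minimal member with more than $w$ words, for some atom, with probability at most $4A\theta^{w+1}\le1/64$. It contains a nonempty minimal member of $\mathcal F_{\mathit{ok}}$ with probability at most $4\theta\le1/4$.

Choose an outcome in which neither event occurs and $Q$ accepts the paths of a pairwise disjoint subfamily $\Pi'$. We claim that every atom derived from these paths has a term of at most $w$ words inside $\Pi'$. For a selected edge, use the input step. For the head of a rule that fires, the rule step gives a term inside $\Pi'$ by induction. A minimal member contained in that term has at most $w$ words. This proves the claim. Thus $\Pi'$ contains a minimal member of $\mathcal F_{\mathit{ok}}$, which must be empty.

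*Step 2: fixing the owners.* Apply Lemma 4 to every plucked pair $(a,T)$, every good pin tuple for its witness, and every list of distinct owners. The number of applications is at most
$$A\,(d^n+1)^{2w}(k\ell W)^{2w}\le\ell^kd^{6wn}.$$
By (2), the binary logarithm of this number is at most $19\ell^2\log_2\ell<\ell^3$. Some assignment of owners therefore satisfies the conclusion of Lemma 4 in all cases. Fix it.

*Step 3: fixing the pins.* Choose $v_1,\dots,v_k$ independently and uniformly. The funnel $Y_j$ now depends only on $v_j$. For an atom $a$ and $J\subseteq[k]$, let $T_{a,J}$ be the first term added to $\mathcal F_a$ that is contained in $\bigcup_{j\in J}Y_j$, if there is one. It is determined by the pins indexed by $J$.

Say that $(a,J)$ *fails* if $T_{a,J}$ was added by plucking, its witness $(r,g)$ has $r\le2w-|J|$, and the pins indexed outside $J$ contain no good tuple for $g$. For such $r$, at least $r+y-1$ pins are indexed outside $J$, and they are independent of $T_{a,J}$. By Lemma 3, the pair fails with probability at most $2^k\eta^y$. Since $y>k/2$, some pair fails with probability at most
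$$A\,4^k\eta^y\le A(16\eta)^y<1.$$
Fix pins for which no pair fails.

*Step 4: $Q$ accepts $C_Y$.* We claim that $Q$ derives $a$ from $C_Y$ whenever some term of $\mathcal F_a$ is contained in $Y$. Otherwise, consider the first pair $(a,T)$ added such that $T\subseteq Y$ and $a$ is not derived. In particular, $T$ is the first term of $\mathcal F_a$ contained in $Y$.

The term did not come from an input step, since the edge would belong to $C_Y$. It did not come from a rule step, since the earlier terms would show that the body is derived. Hence it was plucked, with some witness $(r,g)$.

Choose $J$ with $|J|\le|T|$ and $T\subseteq\bigcup_{j\in J}Y_j$. Then $T=T_{a,J}$ and $r\le2w-|J|$. As $(a,J)$ does not fail, some pins with distinct indices $j_1,\dots,j_r$ form a good tuple for $g$. By Step 2, the support of $g$ contains a tuple with $\pi_i\in Y_{j_i}$ for all $i$. The term $T\cup\{\pi_1,\dots,\pi_r\}$ lies in $Y$ and entered $\mathcal F_a$ before $T$, a contradiction.

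By Step 1 and the claim, $Q$ accepts $C_Y$. This contradicts (i) and Lemma 1. $\square$

## 5 Size Bounds for Horn Tests

### 5.1 The trade-off between size and surplus

**Lemma 6 (Many disjoint words).** If $M=2K$, a balanced list contains $K$ pairwise disjoint words with probability at least $3/4$.

*Proof.* Two entries share a node with probability at most $2n/W$. By (2), a given entry meets some other entry with probability at most $2Mn/W\le1/8$. By Markov's inequality, more than $K$ entries do so with probability at most $1/4$. $\square$

**Theorem 3 (Size–surplus trade-off).** Let $4\le k<K\le m$ and $m/K\ge(k\log_2m)^{400}$. There is an independent reachability instance on an acyclic graph with $m$ edges for which every $(k,K)$-test has size at least
$$(m/K)^{k/200}.$$
For the same parameters, every instance with $m$ domains has a $(k,K)$-test of size $O((m/K)^{2k}NL)$.

*Proof.* Put $u=m/K$ and $x=k\log_2m$. The hypotheses give $x>1000$. Choose
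$$w=\lfloor k/4\rfloor,\qquad M=2K,\qquad\ell=\lfloor u^{1/40}\rfloor.$$
Then $k/w\le7$, $\ell\ge x^{10}/2$, and $\beta\le32K\ell^7\le m$. Hence $32k^3\ln\beta\le x^4\le\sqrt\ell$, and (1) holds. By (3), $G$ has at most $16K\ell^{39}\le m$ edges. Add isolated edges, which we never select, to reach exactly $m$.

A $(k,K)$-test satisfies (i). By Lemma 6, it satisfies (ii) for a list of independent uniform words. Theorem 2 bounds its size below by
$$\tfrac12\big(\sqrt\ell\big)^{k/2+1}\ge\ell^{k/4}\ge u^{k/200}.$$

For the upper bound, use Theorem 1 when $K\ge2k$. When $K<2k$, scenario expansion suffices, because $m\le2ku\le u^2$. $\square$

**Corollary 1 (Inapproximability).** For all sufficiently large $m$, each statement below holds on some acyclic unit-capacity network with $m$ edges. It applies to Horn programs and monotone circuits whose input is a subset of the edges.

- (a) Separating flow at most $\lceil\log_2m\rceil$ from flow at least $\lfloor m/(\log_2m)^{801}\rfloor$ requires size $m^{\Omega(\log\log m)}$.
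- (b) For fixed $0<\varepsilon\le1/2$ and any $4\le k\le m^{\varepsilon/401}$, separating flow at most $k$ from flow at least $\lfloor m^{1-\varepsilon}\rfloor$ requires size $\Omega(m^{\varepsilon k/200})$.

*Proof.* Both choices of parameters satisfy the hypotheses of Theorem 3 for large $m$. $\square$

The flow never exceeds $m$, so plain reachability already approximates it within a factor $m$. Part (a) shows that polynomial-size Horn programs can improve this factor by at most a polylogarithmic amount.

### 5.2 The exact exponent

The constant $1/200$ arises from keeping the whole graph small. If the graph may be larger, Theorem 2 shows that the sampling test has the right leading exponent.

**Theorem 4 (Sharp exponents).** Fix $k\ge16$. In both cases below, the instance has size $L=u^{O(\sqrt k)}$, and its smallest $(k,K)$-test has size between $u^{k-2\sqrt k}$ and $u^{k+O(\sqrt k)}$. The constants in the exponents are absolute.

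- (a) Let $K=k^2+k$. For infinitely many $u$, there is such an independent reachability instance in which every $s$–$t$ path has $u$ edges.
- (b) Let $u$ be a sufficiently large power of two, and let $K$ be a power of two with $k^2u\le K\le u^{\sqrt k}$. There is such a reachability instance with $m=Ku$ domains, in which each edge depends on at most one domain.

*Proof.* Take $w=\lfloor\sqrt k\rfloor$ and $M=2K$. Then $w\le k/4$ and $k/w\le2\sqrt k$. In both cases we will have $\ell=\Theta_k(u)$ and $\ln\beta=O_k(\log\ell)$. Thus (1) holds for large $\ell$, $\lambda=O_k(1)$, and (3) gives $L=u^{O(\sqrt k)}$.

Since $K\ge k^2+k$, Theorem 1 gives the upper bound. Once (i) and (ii) are checked, Theorem 2 gives the lower bound $\Omega_k\big((u/\log u)^{k-2\sqrt k+1}\big)$, which exceeds $u^{k-2\sqrt k}$ for large $u$.

For (a), give each edge of $G$ its own domain and put $u=2h+1$. Conditions (i) and (ii) hold as in Theorem 3.

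For (b), put $\ell=u/2$. Then $W$ is a power of two, so the pins of each block can be divided into $M$ classes of equal size. Each class is a domain, on which the links of its pins depend. All other edges have no dependencies. There are $M\ell=Ku$ domains. Withdrawing the domains of $k$ pins deletes their links, so (i) holds.

To construct $\Pi$, treat the blocks independently. In each block, assign the $M$ words to the $M$ classes by a uniform bijection. Give each word a uniform pin in its class, and choose its remaining letters uniformly. The words have pairwise disjoint nonempty footprints. Any $r\le2w$ of them have density at most
$$(1-r^2/M)^{-\ell}\le(1-r^2\ell/M)^{-1}\le2$$
with respect to the uniform distribution. So $\Pi$ is balanced, and Lemma 6 gives (ii). $\square$

### 5.3 Relation to propositional abduction

Yang compiles robustness into a CNF with $O(L+mk)$ clauses. After the target is negated and the selection literals of $C$ are asserted, this CNF is satisfiable exactly when $C$ is not $k$-robust. One might hope that a better encoding, or a stock of learned clauses, would let unit propagation settle at least the highly redundant certificates.

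**Corollary 2 (Unit propagation).** Take the instance of Theorem 3, and let $\Phi$ be a CNF with arbitrary auxiliary variables. Suppose $\Phi\wedge\bigwedge_{e\in C}x_e$ is satisfiable for every $C$ that is not $k$-robust, and is refuted by unit propagation for every $K$-packed $C$. Then $\Phi$ has $\Omega((m/K)^{k/400})$ literal occurrences.

*Proof.* Introduce an atom for each literal. For every literal of a clause, add a rule deriving it from the complements of the other literals of that clause. Derive $\mathit{ok}$ from each complementary pair. The program has size quadratic in the number of literal occurrences, and it accepts whenever unit propagation finds a conflict. If the formula has a model, every derived literal is true in that model, so the program rejects. It is therefore a $(k,K)$-test, and Theorem 3 applies. $\square$

## 6 Conclusion

In the range of Theorem 3, a surplus of disjoint proofs reduces the worst-case size of a Horn test only to $(m/K)^{\Theta(k)}$, up to a polynomial factor. This holds even in the class that Yang solves by flow. His non-Horn compilation therefore cannot be replaced by a polynomial-size Horn one, even if nearly all completeness is given up. The bounds concern positive rules and unit propagation, and do not limit unrestricted verification algorithms. Two questions remain open: the exact constant in the exponent of $m/K$ for independent edges, and the size of tests when $m/K$ is smaller than $(k\log_2m)^{400}$.
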